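\documentclass[technote,9pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Balanced Splits Pay For The Final Yes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gill and Wu showed that a game of Twenty Questions that must end with ``Yes'' takes, under optimal play, strictly between $H(X)$ and $H(X)+1$ questions on average. Here $X$ ranges over finitely many objects, at least two, each of positive probability. We give a short proof that needs neither Huffman trees nor Gallager's redundancy bound. It deals the objects into two piles and uses induction, and it yields the sharper upper bound $H(X)+1-p_{\min}$, where $p_{\min}$ is the smallest probability.
\end{abstract}

\begin{IEEEkeywords}
Twenty questions game, entropy, prefix codes, balanced splitting
\end{IEEEkeywords}

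\section{Introduction}

In Twenty Questions, one player picks an object $X$ and the other tries to discover it by asking yes-or-no questions. Writing 1 for ``Yes'' and 0 for ``No'' identifies questioning strategies with binary prefix codes. The best unrestricted strategy is therefore a Huffman code, whose average length $L_H$ satisfies $H(X)\le L_H<H(X)+1$ \cite{cover}.

To win, though, the questioner must also name the object and hear ``Yes.'' Gill and Wu \cite{gillwu} model this by the {\it terminating yes constraint}, which asks that every codeword end in 1. They prove that the least average length $L_{yes}$ under this constraint obeys
\[
H(X)<L_{yes}<H(X)+1.
\]
Their upper bound has two cases. If the largest probability is below $0.4$, they augment a Huffman tree at a cost of at most half a bit and invoke Gallager's redundancy bound \cite{gallager}. Otherwise they use induction and maximize an entropy expression. The same codes were studied earlier by Berger and Yeung \cite{berger} and by Capocelli, De Santis, and Persiano \cite{capocelli}. As we recall it, \cite{capocelli} already contains the bound $H(X)+1$. We have not been able to consult that paper to compare proofs, and we claim no priority for the inequalities themselves.

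Our argument is closest to the analysis of Fano codes. With no constraint on the last bit, Kraj\v{c}i, Liu, Mike\v{s}, and Moser \cite{krajci} showed that Fano's balanced splitting has average length at most $H(X)+1-p_{\min}$. We take that bound as our induction hypothesis. Bounding the loss at a split by its imbalance is also an established device; see \cite{horibe} and \cite[Lemmas 1, 2, and 4]{szewczyk}. What we add is the observation that the terminating yes fits into this induction for free. It costs an extra question only when two objects remain, and there the bound has room for it.

We first work out the game with two objects, and then prove the theorem in general. The only facts we borrow are the grouping law for entropy and the concavity of the logarithm and of the binary entropy function $h$. Logarithms are to base 2.

\section{Warm-Up: Guessing One of Two Objects}

Take two objects with probabilities $a\ge b>0$, so that $H(X)=h(b)$. Name the likelier one, and after a ``No'' name the other. The codewords are $1$ and $01$, and their average length is $1+b$. Since $h$ is concave with $h(0)=0$ and $h(1/2)=1$,
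\begin{equation}
\label{eq:chord}
h(b)\ge 2b \qquad (0\le b\le 1/2).
\end{equation}
Hence
\begin{equation}
\label{eq:two}
L_{yes}\le 1+b\le H(X)+1-b.
\end{equation}

The second question here reveals nothing, and is asked only to obtain a ``Yes.'' With three or more objects, a split into two nonempty sets leaves at most one object on its own, and we can phrase the question so that this object receives the ``Yes.''

\section{Entropy Bounds By Dealing Into Two Piles}

Let $X$ take $n$ values, with positive probabilities $p_1,\ldots,p_n$ whose minimum is $p_{\min}$. For a nonempty set $S$ of objects, let $m_S$ be the smallest probability in $S$, and let $X_S$ be $X$ conditioned on $X\in S$.

We need one lemma. Its conclusion is known in feedback coding as the small-enough-difference condition \cite{naghshvar}, and its proof is Graham's greedy scheduling rule \cite{graham}.

\begin{lemma}[Two-Pile Lemma]
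\label{lem:piles}
If $n\ge2$, the objects can be split into nonempty sets $A$ and $B$ whose probabilities $a\ge b$ satisfy $a-b\le m_A$.
\end{lemma}
\begin{IEEEproof}
Deal the objects into two piles, most probable first, always adding to the pile of smaller total probability and breaking ties arbitrarily. The first two objects land in different piles. Let $A$ be a pile that finishes at least as heavy as the other. Its last object has probability $m_A$, and just before that object arrived, $A$ was no heavier than $B$. So $a-m_A\le b$.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
For $n\ge2$ objects of positive probability,
\[
H(X)<L_{yes}\le H(X)+1-p_{\min}<H(X)+1.
\]
\end{theorem}
\begin{IEEEproof}
We begin with the lower bound, which is the usual Kraft argument. Let an optimal code have lengths $\ell_1,\ldots,\ell_n$, the largest being $\ell$. Codeword $i$ is a prefix of $2^{\ell-\ell_i}$ strings of length $\ell$. These sets of strings are disjoint, and none contains the all-zero string, so $\sum_i 2^{-\ell_i}<1$. By concavity of the logarithm,
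\[
H(X)-L_{yes}=\sum_i p_i\log\frac{2^{-\ell_i}}{p_i}\le\log\sum_i 2^{-\ell_i}<0.
\]

For the upper bound, let $L(X)$ be the least average length of a prefix code in which no codeword ends in 0. If $n=1$, the empty codeword qualifies and $L(X)=0$. If $n\ge2$, a prefix code has no empty codeword, so $L(X)=L_{yes}$. We show by induction on $n\ge 1$ that
\begin{equation}
\label{eq:claim}
L(X)-H(X)\le 1-p_{\min}.
\end{equation}
For $n=1$ both sides vanish, and for $n=2$ this is (\ref{eq:two}).

Let $n\ge3$, and take $A$ and $B$ from Lemma \ref{lem:piles}, with optimal codes for $X_A$ and $X_B$. One of the piles has at least two objects, so its codewords all end in 1. Put a 0 in front of these, and a 1 in front of the codewords of the other pile. The result is a prefix code whose codewords all end in 1. This code and the grouping law give
\begin{align*}
L(X)&\le 1+aL(X_A)+bL(X_B),\\
H(X)&=h(b)+aH(X_A)+bH(X_B).
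\end{align*}
By (\ref{eq:chord}) and the lemma,
\[
1-h(b)\le 1-2b=a-b\le m_A.
\]
The smallest probabilities of $X_A$ and $X_B$ are $m_A/a$ and $m_B/b$. Subtracting and applying the induction hypothesis to both piles,
\begin{align*}
L(X)-H(X)&\le m_A+(a-m_A)+(b-m_B)\\
&=1-m_B\le 1-p_{\min}.
\end{align*}
This proves (\ref{eq:claim}).
\end{IEEEproof}

Neither $H(X)$ nor $H(X)+1$ can be improved by a constant. For the distribution $(1-\epsilon,\epsilon)$, we have $L_{yes}\ge 1$ while $H(X)\to0$ as $\epsilon\to0$. For the distribution $(2^{-1},2^{-2},\ldots,2^{-(n-1)},2^{-(n-1)})$, the codewords $1,01,001,\ldots$ have average length $H(X)+2^{-(n-1)}$. The bound $H(X)+1-p_{\min}$ is attained at $(1/2,1/2)$.

Finally, the hypotheses exclude only a constant $X$, for which one question must still be asked and the strict upper bound is false. Objects of probability zero do not affect $L_{yes}$, because they can be given the spare codewords $0^{\ell}1,0^{\ell+1}1,\ldots$ at no cost. Thus $H(X)<L_{yes}<H(X)+1$ for every nonconstant $X$ on a finite set.

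\section{Conclusion}

The proof is also a way to play. Deal the remaining objects into two piles and ask about one of them, choosing a pile with a single object whenever there is one. When only two objects remain, name the likelier first. The induction leaves a margin of $m_A$ in the heavier pile, which pays for the imbalance of the split, and the margin in the lighter pile keeps the total below $H(X)+1$.

\end{document}
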